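# Support Stability at the Exact Recovery Threshold: A Fixed Sparse Measure under Random Fourier Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a fixed sparse real measure, in fixed dimension $d$, from $m=\lceil\alpha d\log R\rceil$ random Fourier samples as the bandwidth $R$ tends to infinity. The positions satisfy a Diophantine condition, which holds for almost all positions and for all algebraic ones. We compute the sharp threshold $\alpha_*$ for exact recovery by total variation minimization, and the sharp threshold $\alpha_V$ for small-noise support stability of the Beurling LASSO. They differ in general: for two generic spikes, $\alpha_*\approx1.09$ and $\alpha_V\approx1.50$. We then show that the gap is caused by the least-squares data term. Replacing the Euclidean norm by an explicit Orlicz norm, which does not depend on the measure, gives support stability for every $\alpha>\alpha_*$. For sketches of Gaussian mixtures with generic means and a fixed frequency scale, $\alpha_*$ does not depend on $d$, while $\alpha_V$ grows exponentially in $d$ at a rate that we determine.

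## 1. Introduction

### 1.1 The recovery problem

Let $\mu_0=\sum_{j=1}^s a_j\delta_{x_j}$ have nonzero real amplitudes with signs $\sigma_j$. We observe
$$y=\Phi\mu_0+\varepsilon\in\mathbb C^m,\qquad(\Phi\mu)_k=\int_{\mathcal X}e^{i\langle\omega_k,x\rangle}\,d\mu(x),$$
where the $\omega_k$ are independent copies of a random frequency $\omega$. We treat two models.

* **(T) Discrete sampling.** $\mathcal X=\mathbb R^d/R\mathbb Z^d$ and $\omega=2\pi n/R$. The coordinates of $n$ are independent. They are uniform on $\{-R,\dots,R\}$, or follow the Fejér weights of Poon, Keriven and Peyré (2018) with $f_c=R$ even.
* **(C) Continuous sampling.** $\mathcal X$ is the closed ball of radius $R$ in $\mathbb R^d$, and $\omega$ has a fixed even density in the Schwartz class, for instance a Gaussian.

The amplitudes are fixed, and $x_j=R\xi_j$ for fixed distinct points $\xi_j$ of $\mathbb R^d/\mathbb Z^d$ or of the open unit ball. After dividing lengths by $R$, this is one measure observed at growing bandwidth. Throughout,
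$$L=d\log R,\qquad m=\lceil\alpha L\rceil,\qquad \alpha>0\text{ fixed}.$$
Constants $c,C>0$ may depend on all the fixed data, but not on $R$. "With high probability" (w.h.p.) means with probability tending to one as $R\to\infty$.

Writing $n\cdot\xi=\sum_jn_j\xi_j$, we assume that
$$\text{for every }n\in\mathbb Z^s,\qquad n\cdot\xi=0\quad\text{or}\quad|n\cdot\xi|\ge c|n|^{-C}.\tag{1}$$
In (T) this is understood modulo $\mathbb Z^d$. Condition (1) holds for almost every $\xi$. By Liouville's inequality it also holds whenever the coordinates are algebraic.

The noiseless program and the Beurling LASSO (BLASSO) minimize over real measures:
$$\min\{|\mu|(\mathcal X):\Phi\mu=\Phi\mu_0\},\tag{$\mathcal P_0$}$$
$$\min_\mu\ |\mu|(\mathcal X)+\frac1{2\lambda}\|y-\Phi\mu\|^2,\qquad\|r\|^2=\frac1m\sum_kW(\omega_k)|r_k|^2.\tag{$\mathcal P_\lambda$}$$
The main case is $W=1$. In (C) we also allow any fixed bounded, continuous, even weight $W>0$ with $\mathbb EW=1$. This amounts to using the features $\sqrt{W(\omega)}e^{i\langle\omega,x\rangle}$, as in the sketching of mixtures.

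### 1.2 Previous works

The BLASSO is due to De Castro and Gamboa (2012) and Bredies and Pikkarainen (2013). Candès and Fernandez-Granda (2014) proved exact recovery of separated spikes. Duval and Peyré (2015) showed that support stability, meaning that exactly $s$ spikes are returned at small noise, is governed by the dual certificate of minimal Euclidean norm. Ferreira Da Costa and Chi (2020) studied the separation that this requires for two spikes.

Tang et al. (2013) extended the random sampling theory of Candès, Romberg and Tao (2006) off the grid, under a random signs assumption. Poon, Keriven and Peyré (2018) removed that assumption by a golfing construction. They point out that their certificate is not the minimal norm one, so it does not give support stability. Their sufficient condition for support stability with arbitrary signs is more demanding, even after its improvement in Poon, Keriven and Peyré (2019). These bounds have unspecified constants, and they do not say whether the two properties have different costs.

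For real Gaussian matrices with $N$ columns, the sharp rates in the very sparse regime are $2s\log(N/s)$ for exact recovery (Donoho and Tanner, 2009) and $2s\log(N-s)$ for support recovery (Wainwright, 2009). These expressions agree to first order when $s$ is fixed. Degraux et al. (2016) studied support stability for other data terms, and found numerically that the Euclidean norm does best on Gaussian matrices.

### 1.3 Contributions

We ask two questions. *Does support stability need more measurements than exact recovery? If so, is there a single norm on the data for which it does not?*

Theorems 1 and 2 give the two thresholds exactly, and Proposition 5 shows that they differ. Theorem 3 gives a norm that closes the gap for every measure satisfying (1). Proposition 4 shows that its profile is forced among smooth radial data terms.

The norm is built from the Cramér transform of a random phase. Level sets of Cramér transforms describe convex hulls of exponentially many independent points, an idea that goes back to Dyer, Füredi and McDiarmid (1992). Our points $\Phi\delta_x$ are dependent, and we handle them with a truncated Riesz product. The perturbation argument for support stability follows Duval and Peyré (2015).

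## 2. Dual certificates

### 2.1 Certificates and support stability

Put $\langle q,r\rangle=\frac1m\sum_k\operatorname{Re}(\bar q_kr_k)$, so that
$$\Phi^*q(x)=\frac1m\sum_k\operatorname{Re}\big(\bar q_ke^{i\langle\omega_k,x\rangle}\big).$$
A *nondegenerate certificate* is a function $\eta=\Phi^*q$ with $\eta(x_j)=\sigma_j$, $\sigma_j\nabla^2\eta(x_j)\prec0$, and $|\eta|<1$ off the support.

A penalized program is *support stable at level $c$* if, whenever $0<\lambda\le c$ and $\|\varepsilon\|\le c\lambda$, it has a unique solution, of the form $\sum_{j\le s}\hat a_j\delta_{\hat x_j}$ with
$$\operatorname{sign}\hat a_j=\sigma_j,\qquad|\hat a_j-a_j|+|\hat x_j-x_j|\le C\lambda.$$
It is *support unstable* if, already for $\varepsilon=0$, no sequence of solutions with at most $s$ atoms and $\lambda\to0$ converges weak-* to $\mu_0$.

### 2.2 Limit precertificates

Let $\mathbb U$ be the unit circle. The phases $z(\omega)=(e^{i\langle\omega,x_j\rangle})_j$ lie in the compact group
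$$G=\{z\in\mathbb U^s:\ z^n=1\text{ whenever }n\cdot\xi=0\}.$$
For generic positions, $G=\mathbb U^s$. Let $\mathbb M$ be the Haar mean on $G$, and put $\hat p(n)=\mathbb M[p\,\bar z^{\,n}]$. By duality, $z^n=z^{n'}$ on $G$ exactly when $n\cdot\xi=n'\cdot\xi$. In particular the $z_j$ are orthonormal. For $w\in\mathbb R^s$, set
$$u_w(z)=\sum_jw_j\sigma_jz_j,\qquad p_V(z)=\sum_j\sigma_jz_j.$$

A *limit precertificate* is a continuous $p:G\to\mathbb C$ with $p(\bar z)=\overline{p(z)}$ and $\hat p(e_j)=\sigma_j$ for all $j$. Its Fourier coefficients are real. We call it *strict* if
$$\sup\{|\hat p(n)|:\ n\cdot\xi\notin\{\xi_1,\dots,\xi_s\}\}<1.$$
The function $p_V$ is strict. It is the limit of the vanishing derivatives precertificate.

Let $I_\nu$ denote the modified Bessel functions. On $\mathbb C\simeq\mathbb R^2$, define
$$\psi(q)=\log\int_0^{2\pi}e^{\operatorname{Re}(\bar qe^{i\vartheta})}\frac{d\vartheta}{2\pi}=\log I_0(|q|),\qquad H(u)=\sup_q\{\operatorname{Re}(\bar qu)-\psi(q)\}.$$
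We use the same letters for the radial profiles. Then $\psi'=I_1/I_0$ and $H'=(\psi')^{-1}$. Since $e^r/I_0(r)\asymp\sqrt{1+r}$, the function $H$ is finite exactly on the open unit disc, where it is smooth and strongly convex.

The recurrence $I_2(r)=I_0(r)-2I_1(r)/r$ and the inequalities $0\le I_0I_2\le I_1^2$ (Thiruvenkatachar and Nanjundiah, 1951) give
$$2r\le H'(r)\le\frac{2r}{1-r^2},\qquad H(r)\le-\log(1-r^2).\tag{2}$$

The thresholds are expressed through two exponents:
$$h(p)=\sup_{t\ge0}\{t-\Psi_p(t)\},\quad\text{where }\Psi_p(t)=\mathbb E_\omega\mathbb M\,\psi\big(tW(\omega)p\big),$$
$$h_*=\min\Big\{\mathbb M H(u_w):\ w\ge0,\ \sum_jw_j=1\Big\}.$$
Both may be infinite, and we set $1/\infty=0$.

The function $\Psi_p$ is strictly convex, with $\Psi_p'(0)=0$ and $\Psi_p'(\infty)=\mathbb M|p|$. Since $r-\psi(r)\to\infty$, the exponent $h(p)$ is finite exactly when $\mathbb M|p|>1$. The supremum is then attained where $\Psi_p'(t)=1$.

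## 3. Main results

### 3.1 Admissible data terms

For a radial convex function $J$ on $\mathbb C$, consider
$$\min_\mu\ |\mu|(\mathcal X)+\frac1{2\lambda}\|y-\Phi\mu\|_J^2,\qquad
\|r\|_J=\inf\Big\{\tau>0:\frac1m\sum_kW(\omega_k)J(r_k/\tau)\le1\Big\}.\tag{$\mathcal P^J_\lambda$}$$
We call $J$ *admissible* if it is $C^3$, $J(0)=0$, $c\,\mathrm{Id}\preceq\nabla^2J\preceq C\,\mathrm{Id}$, and $\nabla^3J$ is bounded.

For such $J$, let $w^J$ be the unique maximizer of $\sum_jw_j$ subject to $\mathbb MJ(u_w)\le1$. The Lagrange condition gives $t^J>0$ such that
$$p^J=\nabla J(u_{w^J})/t^J$$
is a limit precertificate. The choice $J=|\cdot|^2$ gives the BLASSO, with $p^J=p_V$.

### 3.2 Main theorems

All statements are made in the setting of Section 1.1, including (1). Put
$$\alpha_*=1/h_*,\qquad\alpha_V=1/h(p_V).$$

**Theorem 1 (exact recovery).** *If $\alpha>\alpha_*$, then w.h.p. a nondegenerate certificate exists and $\mu_0$ is the unique solution of $(\mathcal P_0)$. If $\alpha<\alpha_*$, then w.h.p. $\mu_0$ is not a solution.*

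**Theorem 2 (support stability).** *Let $J$ be admissible.*

1. *If $\alpha>1/h(p^J)$ and $p^J$ is strict, then w.h.p. $(\mathcal P^J_\lambda)$ is support stable at a level independent of $R$.*
2. *If $\alpha<1/h(p^J)$, then w.h.p. it is support unstable.*

*In particular, $\alpha_V$ is the sharp threshold for the BLASSO.*

Suppose $\alpha_*<\alpha<\alpha_V$. As $\lambda\to0$, noiseless BLASSO solutions converge to the unique solution $\mu_0$ of $(\mathcal P_0)$. So w.h.p. all of them have more than $s$ support points once $\lambda$ is small. A change of norm removes these extra points.

**Theorem 3 (the Bessel norm).** *Let $W=1$ and $\alpha>\alpha_*$. Then w.h.p. $(\mathcal P_\lambda^{J})$ with $J=\alpha H$ is support stable at level $1/m$.*

*Moreover, there is $\rho<1$, depending on $\mu_0$ and $\alpha$, such that every admissible $J$ equal to $\alpha H$ on the disc of radius $\rho$ gives w.h.p. a level independent of $R$.*

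Up to the rounding in $m$, this norm is
$$\inf\Big\{\tau>0:\ \sum_{k=1}^mH(r_k/\tau)\le d\log R\Big\}.$$
It involves neither the positions, the signs, nor the number of spikes. No other profile can replace $H$, in the following sense.

**Proposition 4.** *Let $W=1$ and $s=2$, with $\xi_1-\xi_2$ of infinite order. If admissible functions $J_n$ satisfy $1/h(p^{J_n})\to\alpha_*$, then there are $A_n,B_n>0$ such that $A_nJ_n(B_nr)\to H(r)$ for every $r\in[0,1)$.*

In (C), every nonzero difference has infinite order.

### 3.3 Examples

**Fourier sampling.** For two spikes as in Proposition 4, with $\vartheta$ uniform,
$$h_*=\mathbb E\,H(|\cos\vartheta|),\qquad h(p_V)=\max_t\{t-\mathbb E\log I_0(2t\cos\vartheta)\}.$$
Numerical quadrature gives $\alpha_*\approx1.09$ and $\alpha_V\approx1.50$. These values are not used in the proofs.

**Proposition 5.** *Let $W=1$. Then $\alpha_*\le\alpha_V\le s$, and the following hold.*

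1. *If $s\ge2$ and all differences $\xi_i-\xi_j$, $i\ne j$, have infinite order, then $0<\alpha_*<\alpha_V$.*
2. *For positive spikes at $\xi_j=j\xi_1$, with $\xi_1$ of infinite order, $\liminf_{s\to\infty}\alpha_V/\alpha_*>1$.*
3. *In (T) with $d=1$, two positive spikes at $\xi=(0,1/3)$ have $\alpha_*=0<\alpha_V$.*
4. *If $G=\mathbb U^s$, then $\alpha_*\ge s-C$ for an absolute constant $C$.*

So the relative gap persists for long equispaced trains, while it fades for many generic spikes.

**Mixture model learning.** Sketch a mixture of the Gaussians $\mathcal N(x_j,b\,\mathrm{Id})$ with $\omega\sim\mathcal N(0,\mathrm{Id})$. This is model (C) with
$$W(\omega)=(1+2b)^{d/2}e^{-b|\omega|^2}.$$
The sufficient sketch size of Poon, Keriven and Peyré (2018) contains the factor $(1+2b)^{d/2}$. The next result identifies how much of this factor is needed.

**Proposition 6.** *Fix $b>0$ and $s\ge2$, and let $G=\mathbb U^s$. Then $\alpha_*$ does not depend on $d$ or $b$, whereas*
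$$\lim_{d\to\infty}\frac{\log\alpha_V}{d}=c_b:=\frac12\log(1+2b)-\frac b{1+2b}>0.$$

Here $R\to\infty$ is taken first. The statement concerns the number of sketches only. Dropping the weight amplifies the sampling noise, and we make no claim about the number of data points.

### 3.4 Outline of the proof

Sampling a limit precertificate gives a random function $\eta$. Its mean is a sum of kernels centred at the points $R\,n\cdot\xi$ (Appendix A). At nearly all other points, $\eta$ has the large deviations of a sum of independent random phases, and these compete with the volume $e^L$ of the domain.

For the negative results, we construct measures of mass almost one with prescribed samples (Appendix B). For the positive results, we bound the volume on which $\eta$ is large (Appendix C). Appendix D proves the theorems. Its key step is that (2) keeps all harmonics of the nonlinear Bessel precertificate below one. Appendix E compares the exponents.

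## 4. Summary

For a fixed measure under random Fourier sampling, least squares can need strictly more measurements than exact recovery, and the Bessel norm removes this extra cost to first order. The results are asymptotic and hold for each measure separately, with a separation that grows in units of the kernel width. Growing sparsity and spikes a bounded number of kernel widths apart are not covered.

## Appendix A. Equidistribution

Let $K(x)=\mathbb E[W(\omega)\cos\langle\omega,x\rangle]$, and let $K_1$ be the same kernel with $W=1$. The following hold uniformly in large $R$:

* all moments of $\omega$ are bounded;
* $K(0)=1$, $\nabla^2K(0)\preceq-c\,\mathrm{Id}$, and $\sup_{|x|\ge r}|K(x)|\le1-c(r)$ for each $r>0$;
* for $l\le2$, $\nabla^lK(x)\to0$ as $|x|\to\infty$, and $|\nabla^lK_1(x)|\le C/(1+|x|)$.

In (C), use the Riemann–Lebesgue lemma and the Schwartz assumption. In (T), $K=K_1$ is a product of one-dimensional kernels. Summation by parts gives their decay, and they converge locally uniformly, with their derivatives, to powers of a sinc function.

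We say that a function $\eta$ satisfies **(N)** if, for some $r,c>0$ independent of $R$,
$$\sigma_j\eta\ge c\ \text{ and }\ \sigma_j\nabla^2\eta\preceq-c\,\mathrm{Id}\ \text{ on each }B(x_j,r),\qquad|\eta|\le1-c\ \text{ elsewhere on }\mathcal X.$$

**Lemma 7.**

(a) *Let $F$ be continuous on $G$, and let $B(\omega)$ be a power of $W$ times a monomial of degree at most two. Then $\mathbb E[B(\omega)F(z(\omega))]-\mathbb EB\cdot\mathbb MF\to0$. In particular, $(W(\omega),z(\omega))$ converges in law to an independent pair whose second component is Haar distributed.*

(b) *If $W=1$ and $F$ is smooth on $\mathbb U^s$, the error in (a) is $O(1/R)$.*

(c) *If $p$ is a strict limit precertificate, then $\bar\eta(x)=\mathbb E\operatorname{Re}\big(W(\omega)\overline{p(z(\omega))}e^{i\langle\omega,x\rangle}\big)$ satisfies (N) for large $R$.*

*Proof.* Take $F=z^n$. The error in (a) is zero if $n\cdot\xi=0$. Otherwise it is a Fourier transform evaluated at $R\,n\cdot\xi$, and tends to zero. Uniform approximation gives (a). For $W=1$, condition (1) bounds this error by $C|n|^C/R$, and summing the Fourier series gives (b).

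For (c), approximate $p$ uniformly within $\delta$ by a finite sum $\sum c_nz^n$ of distinct characters with real coefficients. Then $|c_n-\hat p(n)|\le\delta$, and $\bar\eta$ is within $C\delta$ in $C^2$ norm of
$$\sum_nc_nK(x-R\,n\cdot\xi).$$
The centres are at mutual distance of order $R$. So at each $x$, all terms but one are $o(1)$, together with two derivatives. The properties of $K$ and strictness give (N) once $\delta$ is small. ∎

The corresponding empirical means have variance $O(1/m)$. Thus (a) and (b) also apply to them, with an additional error of order $m^{-1/2}$ in probability.

## Appendix B. Measures with prescribed samples

Below, $dx$ is the uniform probability measure on $\mathcal X$, and $\gamma=e^{-\sqrt L/2}$. This number is smaller than every fixed negative power of $m$. For a function $F$ on the circle, $\langle F\rangle$ denotes its mean.

**Lemma 8.** *Let $V$ be a bounded deterministic function on $\mathcal X$. Let $F_\omega$ be $2\pi$-periodic $C^2$ functions, measurable in $\omega$, with $\|F_\omega''\|_\infty\le m^C$. For large $R$,*
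$$\mathbb E\Big|\int V(x)F_\omega(\langle\omega,x\rangle)\,dx-\langle F_\omega\rangle\int V\Big|\le\gamma\|V\|_1+e^{-(1-o(1))L}\|V\|_\infty.$$

*Proof.* Let $\delta=e^{-\sqrt L}$ and let $n\ne0$ be an integer. For every $x'$, the set where $|K_1(n(x-x'))|>\delta^2$ has measure at most $C\delta^{-2d}e^{-L}$. In (T), this uses the fact that multiplication by $n$ preserves measure. Therefore
$$\mathbb E\Big|\int Ve^{in\langle\omega,x\rangle}dx\Big|^2=\iint V(x)\overline{V(x')}K_1(n(x-x'))\le\delta^2\|V\|_1^2+C\delta^{-2d}e^{-L}\|V\|_1\|V\|_\infty.$$
The square root is at most $2\delta\|V\|_1+C\delta^{-2d-1}e^{-L}\|V\|_\infty$. Now expand $F_\omega$ in its Fourier series, whose $n$-th coefficient is at most $m^C/n^2$. ∎

**Proposition 9.** *Let $U=U_R(\omega)$ be measurable and satisfy*
$$|U|\le1-m^{-4},\qquad\mathbb E(1-|U|)^{-1/4}\le C,\qquad\alpha\limsup\mathbb EH(U)<1.$$
*Then w.h.p. there is a real measure $\nu$ with $\Phi\nu=(U(\omega_k))_k$ and $|\nu|(\mathcal X)\le1+m^{-5}$.*

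*Proof.* **Step 1: the factors.** Put $q=\nabla H(U(\omega))$ and $f_\omega(\vartheta)=\exp(\operatorname{Re}(\bar qe^{i\vartheta})-\psi(q))$. Then
$$\langle f_\omega\rangle=1,\qquad\langle f_\omega e^{i\vartheta}\rangle=U,\qquad\langle f_\omega\log f_\omega\rangle=H(U).$$
By (2), $|q|\le2/(1-|U|)\le2m^4$, and so $\sup f_\omega\le C(1-|U|)^{-1/2}$.

For $0<\kappa\le1/4$, apply $e^y\le1+y+y^2\max(1,e^y)$ with $y=\kappa\log f_\omega$. The moment assumption gives
$$1\le\rho_\kappa:=\mathbb E\langle f_\omega^{1+\kappa}\rangle\le1+\kappa\,\mathbb EH(U)+C\kappa^2.$$
Choose $\beta$ with $\alpha\limsup\mathbb EH(U)<\beta<1$, and put $T=e^{\beta L}$. Fix $\kappa$ so small that $(1+\kappa)\beta<1$ and $T^{-\kappa}\rho_\kappa^m\le e^{-cL}$.

**Step 2: a truncated product.** Define
$$V_0=1,\qquad\tilde V_k(x)=V_{k-1}(x)f_{\omega_k}(\langle\omega_k,x\rangle),\qquad V_k=\tilde V_k\mathbf 1_{\{\tilde V_k\le T\}}.$$
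We apply Lemma 8 conditionally on $\omega_1,\dots,\omega_{k-1}$. For $|V|\le T^{1+\kappa}$, its error is at most $\gamma(1+\|V\|_1)$.

Taking $V=V_{k-1}^{1+\kappa}$ and $F_\omega=f_\omega^{1+\kappa}$ yields
$$1+\mathbb E\int\tilde V_k^{1+\kappa}\le(\rho_\kappa+\gamma)\Big(1+\mathbb E\int V_{k-1}^{1+\kappa}\Big).$$
Hence $\mathbb E\int\tilde V_k^{1+\kappa}\le3\rho_\kappa^m$. The same argument with exponent one gives $\mathbb E\int\tilde V_k\le3$. The mass removed at step $k$ therefore satisfies
$$\mathbb E\int(\tilde V_k-V_k)\le3T^{-\kappa}\rho_\kappa^m\le\gamma.$$

Let $\chi=1$, or $\chi=e^{i\langle\omega_l,\cdot\rangle}$ with $l<k$. Apply the lemma to $(V_{k-1}\chi,f_\omega)$ and to $(V_{k-1},f_\omega e^{i\vartheta})$. We obtain
$$\mathbb E\Big|\int(V_k-V_{k-1})\chi\Big|\le C\gamma,\qquad\mathbb E\Big|\int V_ke^{i\langle\omega_k,x\rangle}dx-U(\omega_k)\int V_{k-1}\Big|\le C\gamma.$$
Sum over the steps and use Markov's inequality. With high probability, $|\int V_m-1|\le\sqrt\gamma$, and all the errors $d_k=U(\omega_k)-\int V_me^{i\langle\omega_k,x\rangle}dx$ satisfy $|d_k|\le\sqrt\gamma$.

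**Step 3: exact interpolation.** Consider the Gram matrix in $L^2(dx)$ of the $2m$ functions $e^{\pm i\langle\omega_k,x\rangle}$. By Lemma 8, each off-diagonal entry has expected modulus at most $2\gamma$. So w.h.p. the matrix is at least $\frac12\mathrm{Id}$.

There is then a function $g$ with $\|g\|_2\le2\sqrt{m\gamma}$ whose integrals against $e^{i\langle\omega_k,x\rangle}$ and $e^{-i\langle\omega_k,x\rangle}$ are $d_k$ and $\bar d_k$. Take $\nu=(V_m+\operatorname{Re}g)\,dx$. ∎

## Appendix C. Sampled precertificates

For a limit precertificate $p$, put
$$P(\omega)=W(\omega)p(z(\omega)),\qquad P_k=P(\omega_k),\qquad\eta=\Phi^*(P_k)_k.$$
The mean of $\eta$ is the function $\bar\eta$ of Lemma 7.

**Proposition 10.** (a) *If $\alpha h(p)>1$ and $p$ is strict, then w.h.p. $\eta$ satisfies (N).*

(b) *If $\alpha h(p)<1$, then w.h.p. $\|\eta\|_\infty\ge1+c$.*

*Proof of (a).* Every derivative of $\eta$ has variance $O(1/m)$. Sobolev embedding shows that $\eta-\bar\eta\to0$ in $C^2(B(x_j,1))$ in probability. With Lemma 7(c), this gives the local part of (N).

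Let $\mathcal X^{\rm far}$ be the complement of the balls in (N). Choose $t>0$ and $\theta<1$ such that
$$t\theta-\Psi_p(t)>1/\alpha,\qquad|\bar\eta|\le\theta-c\ \text{ on }\mathcal X^{\rm far}.$$
By Lemma 7(a), the event
$$\mathcal E=\Big\{mt\theta-\sum_k\psi(tP_k)\ge(1+c)L\Big\}$$
holds w.h.p. if $c$ is small. Set
$$f_\omega(\vartheta)=e^{t\operatorname{Re}(\overline{P(\omega)}e^{i\vartheta})-\psi(tP(\omega))},\qquad\mathcal B=\{x:\mathbb Ef_\omega(\langle\omega,x\rangle)>1+1/m\}.$$
Lemma 8 with $V=\mathbf 1_{\mathcal B}$ gives $|\mathcal B|/m\le\gamma|\mathcal B|+e^{-(1-o(1))L}$. Thus $|\mathcal B|\le e^{-(1-o(1))L}$.

For $x\notin\mathcal B$, we have $\mathbb E\prod_kf_{\omega_k}(\langle\omega_k,x\rangle)\le e$, so
$$\mathbb P(\eta(x)>\theta,\ \mathcal E)\le e^{1-(1+c)L}.$$
For $x\in\mathcal B\cap\mathcal X^{\rm far}$, Hoeffding's inequality gives $\mathbb P(\eta(x)>\theta)\le e^{-cL}$. Integrate in $x$ and apply Markov's inequality: w.h.p. the set $\{x\in\mathcal X^{\rm far}:\eta(x)>\theta\}$ has measure $o(e^{-L})$.

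With high probability $\eta$ is also $C$-Lipschitz. A point of $\mathcal X^{\rm far}$ with $\eta>(1+\theta)/2$ would then force this set to have measure at least $ce^{-L}$. So there is no such point. The same argument applies to $-\eta$.

*Proof of (b).* Choose $t$ slightly larger than the maximizer defining $h(p)$. Then
$$\Psi_p'(t)>1,\qquad t\Psi_p'(t)-\Psi_p(t)<1/\alpha.$$
The function $U=\nabla\psi(tP)$ takes values in a compact subset of the unit disc. Lemma 7(a) gives $\mathbb EH(U)\to t\Psi_p'(t)-\Psi_p(t)$, so Proposition 9 applies. Its measure $\nu$ satisfies
$$(1+m^{-5})\|\eta\|_\infty\ge\int\eta\,d\nu=\frac1m\sum_k|P_k|\,\psi'(t|P_k|).$$
The right side tends to $\Psi_p'(t)>1$ in probability. ∎

## Appendix D. Proofs of the theorems

### D.1 Proof of Theorem 2

Write $w=w^J$ and $p=p^J$, and define $P$ and $\eta$ as in Appendix C.

**Step 1: the optimality equations.** For $v=(v_j,v_j')_j\in(\mathbb R\times\mathbb R^d)^s$, put
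$$\mu_{v,\lambda}=\sum_j(a_j-\lambda v_j)\,\delta_{x_j-\lambda v_j'/a_j}.$$
Then $\Phi(\mu_0-\mu_{v,\lambda})_k=\lambda g_{v,\lambda}(\omega_k)$, where $g$ is smooth in $(v,\lambda)$, including at $\lambda=0$, and
$$g_{v,0}(\omega)=\sum_j(v_j+i\langle\omega,v_j'\rangle)z_j(\omega).$$
On bounded sets of $(v,\lambda)$, the function $g$ and its first two derivatives are bounded by a fixed polynomial in $|\omega|$.

Let $\zeta=\varepsilon/\lambda$. For unknowns $Y=(v,t,\tau)$ with $t,\tau>0$, set
$$\hat\mu=\mu_{v,\lambda\tau},\qquad r_k=g_{v,\lambda\tau}(\omega_k)+\zeta_k/\tau,\qquad q_k=W(\omega_k)\nabla J(r_k).$$
Thus $y-\Phi\hat\mu=\lambda\tau r$. Denote the positions of $\hat\mu$ by $\hat x_j$, and consider the system
$$\Phi^*q(\hat x_j)=t\sigma_j,\quad\nabla\Phi^*q(\hat x_j)=0,\quad\frac1m\sum_kW(\omega_k)J(r_k)=1,\quad t\tau=\langle q,r\rangle.\tag{3}$$
The gradient of $\frac12\|\cdot\|_J^2$ at $\lambda\tau r$ is then $\lambda\tau q/\langle q,r\rangle=\lambda q/t$. So if $\hat\mu$ has the signs $\sigma_j$, it solves $(\mathcal P_\lambda^J)$ provided (3) holds and $\|\Phi^*q\|_\infty\le t$.

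**Step 2: solving the equations.** Regard $\lambda$ and $\zeta$ as independent parameters. Take the base point $Y^0$ given by
$$v^0=(\sigma_jw_j,0)_j,\qquad t=t^J,\qquad\tau=\sum_jw_j.$$
At $(Y,\lambda,\zeta)=(Y^0,0,0)$ we have $r_k=u_w(z(\omega_k))$ and $q_k=t^JP_k$. By Lemma 7(a), the size $\delta_m$ of the residual of (3) tends to zero in probability.

Let $\ell=(\sigma_j,0)_j$ and $F(v)=\frac1m\sum_kW(\omega_k)J(g_{v,0}(\omega_k))$. At $\lambda=\zeta=0$, the first three equations of (3) read
$$\nabla F(v)=t\ell,\qquad F(v)=1.\tag{4}$$
By Lemma 7(a), the matrix of $v\mapsto\|(g_{v,0}(\omega_k))_k\|^2$ is, up to $o(1)$ in probability, block diagonal with blocks $1$ and $-\nabla^2K(0)$. Hence w.h.p. $c\,\mathrm{Id}\preceq\nabla^2F\preceq C\,\mathrm{Id}$. The Jacobian of (3) in $Y$ at the base point is
$$A=\begin{pmatrix}\nabla^2F(v^0)&-\ell&0\\ t^J\ell^\top+O(\delta_m)&0&0\\ O(1)&O(1)&t^J\end{pmatrix},$$
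so w.h.p. $\|A^{-1}\|\le C$.

With high probability the empirical moments of $\omega$, up to any fixed order, are bounded. Admissibility and Cauchy–Schwarz then show that the system and its Jacobian differ from their base values by $O(|Y-Y^0|+\lambda+\|\zeta\|)$ in a fixed neighbourhood.

The Newton map with frozen Jacobian $A$ is therefore a contraction of a small fixed ball when $0\le\lambda\le c$ and $\|\zeta\|\le c$. It gives a solution of (3) with
$$|Y-Y^0|+\|\Phi^*q/t-\eta\|_{C^2(\mathcal X)}\le C(\delta_m+\lambda+\|\zeta\|).\tag{5}$$

**Step 3: stability.** Under the assumptions of part 1, Proposition 10(a) and (5) show that $\Phi^*q/t$ satisfies (N). By (3), it equals $\sigma_j$ at the critical point $\hat x_j$. By strict concavity of $\sigma_j\Phi^*q$ on each ball, its modulus is less than one at all other points. Thus $\hat\mu$ is a solution.

Since $\|\cdot\|_J^2$ is strictly convex, all solutions have the same image under $\Phi$, and hence the same certificate. They are therefore supported on $\{\hat x_j\}$. The weighted Gram matrix of the $\Phi\delta_{\hat x_j}$ is $\mathrm{Id}+o(1)+O(\lambda)$, which gives uniqueness. The error bound follows because $v$ and $\tau$ are bounded.

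At $\lambda=\zeta=0$, the same construction gives a nondegenerate certificate for $\mu_0$. With the same injectivity, it shows that $\mu_0$ is the unique solution of $(\mathcal P_0)$.

**Step 4: instability.** Under the assumption of part 2, fix a draw for which Step 2 and Proposition 10(b) hold, with $\delta_m$ small. Suppose that noiseless solutions $\mu_n$ with at most $s$ atoms converge weak-* to $\mu_0$, and that $\lambda_n\to0$. After relabelling, their amplitudes and positions converge.

Their residuals are nonzero, by optimality. Put $\tau_n=\|y-\Phi\mu_n\|_J/\lambda_n$, so that $\lambda_n\tau_n\to0$, and write $\mu_n=\mu_{v_n,\lambda_n\tau_n}$. The map from amplitudes and positions to data has injective differential at $\mu_0$, so $v_n$ is bounded. Optimality gives (3) for some $t_n>0$, together with $\|\Phi^*q_n\|_\infty\le t_n$. The first equation of (3) bounds $t_n$.

A subsequence converges to a solution $(v,t)$ of (4) with $t\ge0$ and $\|\Phi^*q\|_\infty\le t$. If $t=0$ then $v=0$, contradicting $F(v)=1$. Hence $v$ is the unique maximizer of $\ell^\top v$ on $\{F\le1\}$. It is therefore the solution found in Step 2 for $\lambda=\zeta=0$. Now (5) gives $\|\eta\|_\infty\le1+C\delta_m$, contradicting Proposition 10(b). ∎

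### D.2 Proof of Theorem 3

**Step 1: the limit precertificate.** Maximize $\sum_jw_j$ over the compact convex set
$$\Big\{w\ge0:\ \sum_jw_j\le1,\ \mathbb MH(u_w)\le1/\alpha\Big\}.$$
Since $h_*>1/\alpha$, the maximum $\theta$ lies in $(0,1)$. At a maximizer $w$, we have $|u_w|\le\theta$ on all of $\mathbb U^s$, and $\mathbb MH(u_w)=1/\alpha$.

Let $q=\nabla H(u_w)$. The Karush–Kuhn–Tucker conditions give $t>0$ with
$$\sigma_j\hat q(e_j)\ge t,\qquad\text{with equality if }w_j>0.$$
Consequently
$$\mathbb M\big[|u_w|H'(|u_w|)\big]=\sum_jw_j\sigma_j\hat q(e_j)=\theta t.$$
Write $q=2u_w+N$. By (2), $|N|\le|u_w|^2H'(|u_w|)$. Therefore
$$|\hat N(n)|\le\mathbb M|N|\le\theta^2t\qquad\text{for every }n.\tag{6}$$

If some $w_j$ were zero, then $|\hat q(e_j)|=|\hat N(e_j)|<t$, a contradiction. So $p=q/t$ is a limit precertificate, and it is strict by (6). Fenchel's equality gives $\mathbb M\psi(tp)=\theta t-1/\alpha$, whence
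$$h(p)\ge(1-\theta)t+1/\alpha>1/\alpha.$$

Fix $\rho\in(\theta,1)$. If $J$ is admissible and equals $\alpha H$ on the disc of radius $\rho$, then $w$ satisfies the Lagrange conditions defining $w^J$. Hence $p^J=p$, and Theorem 2 proves the second assertion.

**Step 2: the norm itself.** Such a $J$ can be chosen with $J\le\alpha H$. Indeed, $H''\ge1$ because $\psi''$ is the variance of a cosine. Define the profile by $J(0)=J'(0)=0$ and $J''=\alpha(\chi H''+1-\chi)$, where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one on $[0,\rho]$ and supported in $[0,1)$.

The functions $p$ and $H(u_w)$ are smooth on $\mathbb U^s$. By Lemma 7(b), w.h.p. $\delta_m\le m^{-1/3}$. For $\lambda,\|\zeta\|\le1/m$, the solution of (3) then satisfies
$$\max_k|r_k-u_w(z(\omega_k))|\le Cm^{-1/3}\max_k(1+|\omega_k|)^C+Cm^{-1/2}.$$
The right side tends to zero in probability, because all moments of $\omega$ are bounded. So w.h.p. $\max_k|r_k|<\rho$, and the objectives for $J$ and $\alpha H$ agree at $\hat\mu$.

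The objective for $\alpha H$ is everywhere at least the objective for $J$, whose unique minimizer is $\hat\mu$. Hence $\hat\mu$ is also the unique minimizer for $\alpha H$. ∎

### D.3 Proof of Theorem 1

The statement does not involve $W$, so take $W=1$. For $\alpha>\alpha_*$, use the admissible $J$ of D.2 and the last paragraph of Step 3 in D.1.

Let $\alpha<\alpha_*$, and let $w$ attain $h_*<\infty$. We claim that
$$\mathbb P\big(1-|u_w(z(\omega))|\le\delta\big)\le C\sqrt\delta\qquad\text{for }\delta\ge m^{-3}.\tag{7}$$
Start from the identity
$$1-|u_w|^2=\sum_{i<j}w_iw_j|\sigma_iz_i-\sigma_jz_j|^2.\tag{8}$$

Suppose first that some $\xi_i-\xi_j$ with $w_iw_j>0$ has infinite order. By (1), the $n$-th moment of $z_i(\omega)\overline{z_j(\omega)}$ is $O(n^C/R)$ for $n\ge1$. The Erdős–Turán inequality bounds the discrepancy of its law by $O(R^{-c})$, and (7) follows from (8).

Otherwise, $|u_w|$ takes finitely many values on $G$, each on a set of positive measure. They are all less than one because $h_*<\infty$, and (7) again follows.

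Now define
$$U(\omega)=(1+m^{-4})\,u_w(z(\omega))\,\mathbf 1_{\{|u_w(z(\omega))|\le1-m^{-3}\}}.$$
By (7), w.h.p. the indicator equals one at every $\omega_k$. Also $|U|\le1-m^{-4}$ and $\mathbb E(1-|U|)^{-1/4}\le C$. With (2), this makes $H(U)$ uniformly integrable, so Lemma 7(a) gives $\mathbb EH(U)\to h_*$.

Apply Proposition 9 and divide its measure by $1+m^{-4}$. We obtain $\nu$ with
$$|\nu|(\mathcal X)<1,\qquad\Phi\nu=\Phi\sum_jw_j\sigma_j\delta_{x_j}.$$
For $\tau=\min_j|a_j|$, the measure $\mu_0+\tau(\nu-\sum_jw_j\sigma_j\delta_{x_j})$ has the same samples as $\mu_0$ and strictly smaller total variation. ∎

## Appendix E. Comparing the exponents

Let $D(u,q)=H(u)+\psi(q)-\operatorname{Re}(\bar qu)$. It is nonnegative, and vanishes exactly when $u=\nabla\psi(q)$. Let $u_*=u_w$ for a minimizer defining $h_*$. Every limit precertificate satisfies $\mathbb M\operatorname{Re}(\bar pu_*)=1$. For $W=1$ this gives
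$$h_*-\big(t-\Psi_p(t)\big)=\mathbb M D(u_*,tp).\tag{9}$$

**Proof of Proposition 4.** By symmetry and convexity, $u_*=(\sigma_1z_1+\sigma_2z_2)/2$ and $w^{J_n}=B_n(\frac12,\frac12)$ for some $B_n>0$. Choose $t_n>0$ with $t_n-\Psi_{p^{J_n}}(t_n)\to h_*$. Then
$$t_np^{J_n}=\phi_n(|u_*|)\,u_*/|u_*|,$$
where $\phi_n(r)$ is a positive multiple of $J_n'(B_nr)$.

By (9), $\mathbb MD(|u_*|,\phi_n(|u_*|))\to0$. The law of $|u_*|$ has a positive density on $(0,1)$, and the convex function $D(r,\cdot)$ vanishes only at $H'(r)$. Hence $\phi_n\to H'$ in measure. Since the $\phi_n$ are nonnegative and increasing, the convergence is pointwise on $(0,1)$ and bounded on each $[0,r]$ with $r<1$. Integration gives the claim. ∎

**Proof of Proposition 5.** Identity (9) gives $h(p_V)\le h_*$. The bound $\psi(q)\le|q|^2/4$ gives $h(p_V)\ge1/s$.

*Part 1.* By (2) and (8) with equal weights, $h_*<\infty$. So $h(p_V)$ is attained at some $t>0$. If $h(p_V)=h_*$, then (9) and continuity give $u_*=\nabla\psi(tp_V)$ on $G$. With $Z=|p_V|^2$, this implies
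$$u_*\bar p_V\,I_0(t\sqrt Z)=\sqrt Z\,I_1(t\sqrt Z).\tag{10}$$
Both $I_0(t\sqrt Z)$ and $\sqrt ZI_1(t\sqrt Z)$ are entire in $Z$. The first has zeros, and the second does not vanish at them.

No $e_i-e_j$ with $i\neq j$ belongs to the rational span of $\{n:n\cdot\xi=0\}$. So there is $k\in\mathbb Z^s$, with distinct coordinates, orthogonal to this lattice. Restrict (10) to the circle $z_j=e^{ik_j\vartheta}$, which lies in $G$, and continue analytically in $\vartheta$.

Now $Z$ is a nonconstant real trigonometric polynomial, so it takes every complex value. At a zero of $I_0(t\sqrt Z)$, equation (10) fails. This is a contradiction.

*Part 2.* Here $z_j=e^{ij\vartheta}$. Substitute $\vartheta=y/s$ with $|y|\le\pi s$. Then $Q_s(y)=p_V/s$ converges locally uniformly to $Q(y)=\int_0^1e^{iyx}dx$. Write the maximizer for $h(p_V)$ as $\tau_s/s$. It satisfies
$$\frac1{2\pi}\int_{-\pi s}^{\pi s}|Q_s|\,\psi'(\tau_s|Q_s|)\,dy=1.$$
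Since $\psi'(r)\le r/2$, we have $\tau_s\ge2$. Since $\int|Q|=\infty$, Fatou's lemma bounds $\tau_s$ above. In particular $s\,h(p_V)\le\tau_s\le C$.

Suppose that $h_*/h(p_V)\to1$ along a subsequence, so that $s(h_*-h(p_V))\to0$. As a function of $y$, $u_*$ is the Fourier transform of a probability measure on $[0,1]$. Along a further subsequence it converges to an entire function $u$, and $\tau_s\to\tau>0$. Identity (9) and Fatou's lemma give $u=\nabla\psi(\tau Q)$ on $\mathbb R$.

This yields (10) with $t=\tau$, with $u(y)Q(-y)$ in place of $u_*\bar p_V$, and with $Z=(\sin(y/2)/(y/2))^2$. As a function of $y^2$, $Z$ is entire of order $1/2$, so it takes every value. We reach the same contradiction.

*Part 3.* Here $z_1=1$ and $z_2$ is a uniform cube root of unity. Every $w$ in the simplex has $|u_w|=1$ with probability at least $1/3$, so $h_*=\infty$. On the other hand $\mathbb M|p_V|=4/3$, so $h(p_V)<\infty$.

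*Part 4.* Let $s\ge2$ and $Z=|p_V/s|^2$. Then $\mathbb MZ=1/s$ and $\mathbb MZ^4\le24/s^4$. By (8) and Jensen's inequality, $|\log(1-Z)|$ is at most the average over $i<j$ of $\log(4/|\sigma_iz_i-\sigma_jz_j|^2)$. It therefore has bounded second moment. Using (2) and Cauchy–Schwarz,
$$h_*\le\mathbb M\big[Z+Z^2(1+|\log(1-Z)|)\big]\le1/s+C/s^2.\qquad∎$$

**Proof of Proposition 6.** The claim about $\alpha_*$ follows from its definition. Under the law with density $W$ relative to $\mathcal N(0,\mathrm{Id})$, we have $\omega\sim\mathcal N(0,\mathrm{Id}/(1+2b))$. Under this law, $d^{-1}\log W\to c_b$ in probability. Fix $\delta>0$.

For the upper bound on $h(p_V)$, Proposition 5 gives $\mathbb M|p_V|>1$. Choose $\rho<1$ with $\rho\,\mathbb M|p_V|>1$. The event $E=\{W\ge e^{d(c_b-\delta)}\}$ satisfies $\mathbb E[W\mathbf 1_E]\to1$ and $\mathbb P(E)\le e^{-d(c_b-\delta)}$. Use $\psi(q)\ge\rho|q|-H(\rho)$ on $E$, and $\psi\ge0$ elsewhere. For large $d$ and all $t\ge0$,
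$$t-\Psi_{p_V}(t)\le H(\rho)e^{-d(c_b-\delta)}.$$

For the lower bound, let $T=e^{d(c_b+\delta)}$. Since $\psi(q)\le\min(|q|^2/4,|q|)$,
$$\Psi_{p_V}(t)\le t^2sT/4+t\sqrt s\;\mathbb E[W\mathbf 1_{\{W>T\}}].$$
The last expectation tends to zero. Taking $t=1/(sT)$ gives $h(p_V)\ge1/(2sT)$ for large $d$. Let $\delta\to0$. ∎
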